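# A Short Proof of Local Superlinear Convergence for a Matrix-Free Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large trust-region subproblems can be solved by tuning one entry of a bordered matrix until an eigenvector yields the solution. Santos and Sorensen introduced a two-point scheme for this purpose and proved its local superlinear convergence, with separate computations for the easy and hard cases. This paper gives a simpler proof, in which both cases follow from one estimate based on the error of linear interpolation. The setting is that of the original analysis: a boundary solution, a nonzero linear term, exact arithmetic, two distinct starting values near the optimal multiplier and, in the hard case, the exact smallest eigenvalue as a safeguard. We also justify two steps that the original proof leaves implicit, the choice of eigenpair and the absence of bisection steps. One value of the eigenvector tolerance, at which the algorithm discards the exact solution, is excluded.

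## 1 Introduction

The trust-region subproblem is

$$\min\ \tfrac12x^TAx+g^Tx\qquad\text{s.t.}\quad\|x\|\le\Delta, \tag{1}$$

where $A=A^T\in\mathbb R^{n\times n}$, $g\in\mathbb R^n$, $\Delta>0$ and the norm is Euclidean. It supplies the steps of trust-region methods and is also used to regularize ill-posed problems. Its optimal multiplier $\lambda_*$ is at most the smallest eigenvalue $\delta_1$ of $A$. We speak of the easy case if $\lambda_*<\delta_1$ and of the hard case if $\lambda_*=\delta_1$.

When factorizations are affordable, (1) can be solved by the method of Moré and Sorensen [2]. Dollar, Gould and Robinson [1] give a refinement that is superlinear in the hard case too. The matrix-free methods of Sorensen [8] and of Rendl and Wolkowicz [4] work instead with a parameterized eigenvalue problem, and take special steps in the hard case. Santos and Sorensen [6] designed one iteration for both cases and proved that it converges locally and superlinearly [6, Theorem 1]. Their proof expands the update by means of resolvent identities, with different expansions and neighborhoods in the two cases. A revised version of that report was published with Rojas [5]. We have not compared its text, and our references are to [6], whose proof is the simplest one known to us.

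The aim of this paper is to prove that theorem without the expansions. Two observations make this possible. First, the update is a linear interpolant plus a quadratic term with a bounded coefficient. Second, the safeguarded trial point is the minimum of two numbers, and complementary slackness says that the same minimum, formed with exact data, is $\lambda_*$. The error of a step is therefore of the size of a linear interpolation error, whichever case occurs. The resulting Lemma 3 replaces Lemmas 6 and 7 of [6]. As in [6], the analysis is local, assumes exact arithmetic and uses $\delta_1$ as the safeguard in the hard case.

Several ingredients are borrowed. The use of the reciprocal norm goes back to Reinsch [3]; see also [2]. Its linear interpolation, the eigenvector structure in Lemma 2 and a difference form of the identity for $a'$ in (3) are in [6]. Estimating a secant step by an interpolation error is classical; see [9] for a recent account.

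The paper is arranged as follows. In §2 we describe the curve on which the iterates lie. In §3 we state the algorithm and the assumptions. Convergence is proved in §4, and §5 contains closing comments.

## 2 Structure of the Problem

We use the standard optimality conditions, written with a nonpositive multiplier.

**Lemma 1:** *A feasible $x_*$ solves (1) if and only if there is $\lambda_*\le\min\{0,\delta_1\}$ with $(A-\lambda_*I)x_*=-g$ and $\lambda_*(\Delta-\|x_*\|)=0$.*

**Proof:** See [7]. □

Throughout, $\{\lambda_*,x_*\}$ is such a pair with $\|x_*\|=\Delta$. We take $g\ne0$, as the formulas of the algorithm require. Let $\delta_1\le\dots\le\delta_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $q_j$. Put $\gamma_j=q_j^Tg$ and $d=\min\{\delta_j:\gamma_j\ne0\}$. For $t<d$ define

$$x(t)=-\sum_{\gamma_j\ne0}\frac{\gamma_j}{\delta_j-t}\,q_j,\qquad s(t)=\|x(t)\|,\qquad h(t)=\frac1{s(t)},\qquad a(t)=t-g^Tx(t). \tag{2}$$

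These functions are smooth, $(A-tI)x(t)=-g$, and termwise differentiation gives

$$x'\neq0,\qquad s'>0,\qquad h'<0,\qquad a'=1+s^2\ge1. \tag{3}$$

Since $a$ has a pole at $d$, it is an increasing bijection from $(-\infty,d)$ onto $\mathbb R$.

By Lemma 1, $\gamma_j=-(\delta_j-\lambda_*)q_j^Tx_*$, so $\gamma_j\ne0$ forces $\delta_j>\lambda_*$. Hence $\lambda_*<d$, and the functions (2) are smooth at $\lambda_*$ even in the hard case. The same identity shows that $p=x(\lambda_*)$ is the orthogonal projection of $x_*$ onto the span of those $q_j$ with $\gamma_j\neq 0$. Thus

$$(A-\lambda_*I)p=-g,\qquad\|p\|\le\Delta,\qquad p=x_*\ \text{ if }\lambda_*<\delta_1. \tag{4}$$

Put $\alpha_*=a(\lambda_*)$. Fix a compact interval $J\subset(-\infty,d)$ that has $\lambda_*$ in its interior and contains no eigenvalue of $A$ other than possibly $\lambda_*$. The next lemma connects (2) with the bordered matrix

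$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix},$$

whose eigenvectors we write as $(\nu,w)$ with $\nu\in\mathbb R$ and $w\in\mathbb R^n$.

**Lemma 2:** *Let $t\in J$.*

*(i) $B_\alpha$ has an eigenpair $\{t,(1,w)\}$ if and only if $\alpha=a(t)$. If also $t\ne\lambda_*$, this eigenvalue is simple and $w=x(t)$.*

*(ii) If $t<\delta_1$, then $t$ is the smallest eigenvalue of $B_{a(t)}$. If $t>\delta_1$, then $B_{a(t)}$ has exactly one distinct eigenvalue below $t$, namely $\delta_1$, and its eigenvectors are the vectors $(0,q)$ with $Aq=\delta_1q$.*

**Proof:** For $\mu<d$ the null space of $A-\mu I$ is orthogonal to $g$. The eigenvalue equations are

$$(A-\mu I)w=-\nu g,\qquad \alpha\nu+g^Tw=\mu\nu .$$

For $\nu=0$ they say that $w$ lies in this null space. For $\nu=1$ they say that $w-x(\mu)$ lies in it and $\alpha=a(\mu)$. Both claims now follow from the injectivity of $a$ and the choice of $J$. □

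## 3 The Algorithm

We recall Algorithm 1 of [6]. Given $\alpha_k$, it computes the smallest eigenvalue of $B_{\alpha_k}$ and an eigenvector $(\nu,w)$. This eigenpair is kept if

$$\varepsilon_\nu\|w\|<\|g\|\,|\nu|,$$

where $\varepsilon_\nu\in(0,1)$ is a tolerance. Otherwise the second smallest eigenpair is taken. The iterate $\{\lambda_k,x_k\}$ consists of the chosen eigenvalue and the corresponding vector $w/\nu$. The way in which $\alpha_0$ and $\alpha_1$ are produced plays no role in a local analysis.

### 3.1 Interpolating Scheme

The algorithm maintains an upper bound $\delta_S\ge\delta_1$. From two iterates it forms

$$\bar\lambda=\frac{\lambda_{k-1}\|x_{k-1}\|(\|x_k\|-\Delta)+\lambda_k\|x_k\|(\Delta-\|x_{k-1}\|)}{\Delta(\|x_k\|-\|x_{k-1}\|)},\qquad\hat\lambda=\min\{\bar\lambda,\delta_S\}, \tag{5}$$

and then, with $\omega=(\lambda_k-\hat\lambda)/(\lambda_k-\lambda_{k-1})$,

$$\alpha_{k+1}=\omega\alpha_{k-1}+(1-\omega)\alpha_k+\frac{\|x_{k-1}\|\|x_k\|(\|x_k\|-\|x_{k-1}\|)}{\omega\|x_k\|+(1-\omega)\|x_{k-1}\|}\,\frac{(\lambda_{k-1}-\hat\lambda)(\lambda_k-\hat\lambda)}{\lambda_k-\lambda_{k-1}}. \tag{6}$$

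These are formulas (9) and (11) of [6].

Suppose that $u=\lambda_{k-1}$ and $v=\lambda_k$ are distinct points of $J\setminus\{\lambda_*\}$. By Lemma 2(i), the data in (5)–(6) are the values of $s$ and $a$ at $u$ and $v$. Let $L_f$ be the affine function that agrees with $f$ at $u$ and $v$, and let $f[u,v]$ be its slope. Then $L_f(\hat\lambda)=\omega f(u)+(1-\omega)f(v)$. Dividing the numerator and denominator of the first fraction in (6) by $s(u)s(v)$, we can write the scheme as

$$L_h(\bar\lambda)=\frac1\Delta,\qquad\alpha_{k+1}=L_a(\hat\lambda)+\frac{s[u,v]}{L_h(\hat\lambda)}\,(\hat\lambda-u)(\hat\lambda-v). \tag{7}$$

### 3.2 Safeguarding

The algorithm also keeps a bracket $[\alpha_L,\alpha_U]$, which initially contains the interval $[\delta_1-\|g\|/\Delta,\ \delta_1+\|g\|\Delta]$ of [4]. An update sets $\alpha_L=\alpha_k$ if the smallest eigenpair of $B_{\alpha_k}$ has $\|w\|<\Delta|\nu|$, and sets $\alpha_U=\alpha_k$ otherwise. A value (6) outside the bracket is replaced by the midpoint. We call this a bisection step.

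### 3.3 Assumptions

The iteration is analyzed under the following conventions.

- **(A1)** Arithmetic is exact. The iteration stops only if $\alpha_k=\alpha_*$, and its result is then $\{\lambda_*,p\}$.
- **(A2)** If $\lambda_*=\delta_1$, then $\delta_S=\delta_1$.
- **(A3)** $\varepsilon_\nu\|p\|<\|g\|$, and "second smallest" refers to distinct eigenvalues.

Assumption (A2) is the ideal safeguard under which the theorem is proved in [6]; see the Remark after Lemma 7 there. Together with (4), it gives complementary slackness in the form

$$\min\{\,h(\lambda_*)-1/\Delta,\ \ \delta_S-\lambda_*\,\}=0. \tag{8}$$

The proof in [6] takes for granted that the algorithm chooses the eigenpair lying on the curve (2). Assumption (A3) guarantees this. Indeed, shrink $J$ so that $\varepsilon_\nu s<\|g\|$ on $J$. Lemma 2 then gives:

- **(S)** For $t\in J\setminus\{\lambda_*\}$, the iterate obtained from $B_{a(t)}$ is $\{t,x(t)\}$.

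At the end of §4 we remove (A3), except for one value of $\varepsilon_\nu$.

## 4 Local Convergence Analysis

We need two facts from calculus. If $f$ is smooth on $J$ and $u\ne v$ lie in $J$, then $f[u,v]$ is a value of $f'$ on $J$, and

$$|L_f(\lambda_*)-f(\lambda_*)|\le\tfrac12\max_J|f''|\;E,\qquad\text{where } E=|u-\lambda_*|\,|v-\lambda_*|. \tag{9}$$

Constants in $O(\cdot)$ depend only on $A$, $g$, $\Delta$ and $J$. The following estimate covers the easy and hard cases together.

**Lemma 3:** *Assume (A2). There is a constant $C$ such that, for distinct iterates $u=\lambda_{k-1}$ and $v=\lambda_k$ in $J\setminus\{\lambda_*\}$, formulas (5)–(6) are well defined and*

$$|\alpha_{k+1}-\alpha_*|\le C\,|u-\lambda_*|\,|v-\lambda_*|. \tag{10}$$

**Proof:** By (3), the slopes $a[u,v]$, $s[u,v]$ and $-h[u,v]$ lie between two positive constants. In particular $L_h$ is strictly decreasing, so $\bar\lambda$ exists and $L_h(\hat\lambda)\ge L_h(\bar\lambda)=1/\Delta$. The step is therefore well defined, and the coefficient $s[u,v]/L_h(\hat\lambda)$ in (7) is bounded.

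Solving $L_h(\bar\lambda)=1/\Delta$ gives

$$\hat\lambda-\lambda_*=\min\left\{\frac{L_h(\lambda_*)-1/\Delta}{|h[u,v]|},\ \ \delta_S-\lambda_*\right\}. \tag{11}$$

If $L_h(\lambda_*)$ is replaced by $h(\lambda_*)$, this minimum becomes zero, by (8). The replacement changes it by $O(E)$, by (9). Hence $\hat\lambda-\lambda_*=O(E)$.

Since $J$ is bounded, it follows that $\hat\lambda-u=O(|u-\lambda_*|)$ and $\hat\lambda-v=O(|v-\lambda_*|)$. The last term in (7) is thus $O(E)$. Using (9) once more,

$$\alpha_{k+1}=L_a(\lambda_*)+a[u,v](\hat\lambda-\lambda_*)+O(E)=\alpha_*+O(E).\qquad\square$$

**Remark 1:** If $g$ is an eigenvector of $A$, the step is exact. Here $h(t)=(d-t)/\|g\|$ is affine, so $\hat\lambda=\lambda_*$ by (8) and (11). The last term in (7) and the difference $a(\hat\lambda)-L_a(\hat\lambda)$ both equal $\|g\|^2(\hat\lambda-u)(\hat\lambda-v)/[(d-u)(d-v)(d-\hat\lambda)]$. Hence $\alpha_{k+1}=\alpha_*$.

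**Remark 2:** Lemma 3 fails without (A2). If $\|p\|<\Delta$ and $\delta_S>\delta_1$ is fixed, both entries in (11) stay above a positive constant as $u,v\to\lambda_*$. The last term in (7) is then positive, so $\alpha_{k+1}-\alpha_*\ge\hat\lambda-\lambda_*-O(E)$ does not tend to zero.

We can now prove the convergence theorem of [6].

**Theorem 1:** *Let $g\neq0$, let (1) have a solution $\{\lambda_*,x_*\}$ with $\|x_*\|=\Delta$, and assume (A1)–(A3). There is a neighborhood $\mathcal B$ of $\lambda_*$ such that, if the iterates $\lambda_0\ne\lambda_1$ lie in $\mathcal B$, the two-point iteration is well defined, takes no bisection step and remains in $\mathcal B$. Unless it stops at $\{\lambda_*,p\}$, both $\lambda_k\to\lambda_*$ and $x_k\to p$ Q-superlinearly. If $\lambda_*<\delta_1$, then $p=x_*$. If $\lambda_*=\delta_1$, then $(A-\delta_1I)p=-g$ and $\|p\|\le\Delta$.*

**Proof:** Choose $r>0$ with $Cr\le\frac12$ and $\mathcal B=[\lambda_*-r,\lambda_*+r]\subset J$. Write $e_k=|\lambda_k-\lambda_*|$, and consider first the iteration without bisection.

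Let $\lambda_{k-1},\lambda_k$ be distinct points of $\mathcal B\setminus\{\lambda_*\}$, and put $t=a^{-1}(\alpha_{k+1})$. Since $a'\ge1$, Lemma 3 gives

$$|t-\lambda_*|\le|\alpha_{k+1}-\alpha_*|\le Ce_{k-1}e_k\le\tfrac12\min\{e_{k-1},e_k\}. \tag{12}$$

Thus $t\in\mathcal B$ and $t\ne\lambda_k$. Either $t=\lambda_*$ and the iteration stops, or $\{\lambda_{k+1},x_{k+1}\}=\{t,x(t)\}$ by (S). By induction the iteration is well defined and stays in $\mathcal B$. If it does not stop, (12) shows that $e_k\to0$ and

$$e_{k+1}/e_k\le Ce_{k-1}\to0 .$$

Because $\|x_k-p\|/e_k\to\|x'(\lambda_*)\|>0$, we also have $\|x_{k+1}-p\|/\|x_k-p\|\to0$. The properties of $p$ are those in (4).

It remains to check that these steps stay in the bracket. Since $\|g\|=\|(A-\lambda_*I)x_*\|\ge(\delta_1-\lambda_*)\Delta$,

$$\delta_1-\|g\|/\Delta\le\lambda_*<\alpha_*=\lambda_*-g^Tp\le\delta_1+\|g\|\Delta, \tag{13}$$

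so the initial bracket contains $\alpha_*$. Every update preserves this property, by Lemma 2(ii). Indeed, if $\lambda_j<\lambda_*$, the smallest eigenpair has $\|w/\nu\|=s(\lambda_j)<\Delta$. If $\lambda_j>\lambda_*$, it has $\nu=0$ in the hard case and $\|w/\nu\|=s(\lambda_j)>\Delta$ in the easy case.

If $g$ is an eigenvector of $A$, then $\alpha_2=\alpha_*$ by Remark 1, and we are done. Otherwise $p$ is not parallel to $g$, so the last inequality in (13) is strict. We may then take $r$ so small that the initial bracket contains $[\alpha_*-r,\alpha_*+r]$. By (12),

$$|\alpha_{k+1}-\alpha_*|<e_j\le\min\{r,\ |\alpha_j-\alpha_*|\}\qquad\text{for all } j\le k.$$

Hence $\alpha_{k+1}$ is closer to $\alpha_*$ than either endpoint of the current bracket, and so lies inside it. □

This completes the proof for the iteration as it is analyzed in [6]. The rest of the section concerns a point not examined there: without (A3), property (S) may fail on one side of $\delta_1$. The next lemma shows that iterates starting on the other side never cross over.

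**Lemma 4:** *Let $\lambda_*=\delta_1=\delta_S$. If $u\neq v$ are sufficiently close to $\delta_1$ and strictly on the same side of it, then the value (7) satisfies $(\alpha_{k+1}-\alpha_*)(v-\delta_1)\ge0$.*

**Proof:** Shift $A$ so that $\delta_1=0$. By Remark 1 we may assume that $g$ is not an eigenvector. Then $x(0)$ and $x'(0)$ are not parallel, so $\kappa=\|x'(0)\|^2-s'(0)^2>0$. From $(s^2)''=6\|x'\|^2$ we get $h''(0)=-3\kappa/s(0)^3<0$. As $uv>0$, this concavity gives $L_h(0)\ge h(0)\ge1/\Delta$, and hence $\hat\lambda=0$.

With $a[u,v,0]$ denoting the second divided difference, (7) becomes

$$\alpha_{k+1}-\alpha_*=uv\,G(u,v),\qquad G(u,v)=\frac{s[u,v]}{L_h(0)}-a[u,v,0].$$

The function $G$ is symmetric and extends smoothly to a neighborhood of $(0,0)$. By (2), $a[0,v]=1+x(0)^Tx(v)$, and so

$$v\,G(0,v)=s(0)s(v)-x(0)^Tx(v)=\tfrac12\|x(v)-x(0)\|^2-\tfrac12\big(s(v)-s(0)\big)^2=\tfrac12\kappa v^2+O(|v|^3).$$

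By symmetry, $G(u,v)=\frac12\kappa(u+v)+O(u^2+v^2)$. This has the sign of $v$ when $u$ and $v$ are small and $uv>0$. □

**Corollary:** *Exclude the case in which both $\lambda_*<\delta_1$ and $\varepsilon_\nu\Delta=\|g\|$. Then Theorem 1 holds without (A3), whether or not eigenvalues are counted with multiplicity.*

**Proof:** Assumption (A3) entered only through (S). Suppose that $\lambda_*<\delta_1$, and take $J$ small. If $\varepsilon_\nu\Delta<\|g\|$, then (S) holds and the second eigenpair is never used. If $\varepsilon_\nu\Delta>\|g\|$, no iterate can lie in $J$, and there is nothing to prove.

Suppose that $\lambda_*=\delta_1$. By Lemma 2, the selection of $t<\delta_1$ from $B_{a(t)}$ depends only on whether $\varepsilon_\nu s(t)<\|g\|$. The selection of $t>\delta_1$ depends only on how many times $\delta_1$ is counted. Since $s$ is increasing, we can shrink $J$ so that on each side of $\delta_1$ either every $t$ is selected or none is. A side containing $\lambda_0$ or $\lambda_1$ is of the first kind. If these two points are on opposite sides, (S) holds. If they are on the same side, Lemma 4 keeps every later $t\neq\delta_1$ on that side, where (S) holds. □

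In the excluded case, the eigenvector test rejects the exact solution $(1,x_*)$ itself.

## 5 Conclusions

We have reproved the local convergence theorem of Santos and Sorensen from a single estimate. The functions (2) are smooth at the optimal multiplier in both cases, and (8) and (11) make it unnecessary to know which entry of the minimum is active. No resolvent expansions or Fibonacci bounds are needed. The argument includes the borderline situation $\lambda_*=\delta_1$, $\|p\|=\Delta$, whereas the hard-case estimate in [6] uses $\Delta-\|p\|>0$.

Like the original result, the theorem is local and relies on exact eigenpairs and on the ideal safeguard in the hard case. Global convergence and the effect of inexact eigensolvers are not treated here.

## References

[1] H. S. Dollar, N. I. M. Gould and D. P. Robinson, On solving trust-region and other regularised subproblems in optimization, Technical Report 09/01, Oxford University Computing Laboratory, 2009.

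[2] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.* 4 (1983), 553–572.

[3] C. H. Reinsch, Smoothing by spline functions II, *Numer. Math.* 16 (1971), 451–454.

[4] F. Rendl and H. Wolkowicz, A semidefinite framework for trust region subproblems with applications to large scale minimization, *Math. Programming* 77 (1997), 273–299.

[5] M. Rojas, S. A. Santos and D. C. Sorensen, A new matrix-free algorithm for the large-scale trust-region subproblem, *SIAM J. Optim.* 11 (2000), 611–646.

[6] S. A. Santos and D. C. Sorensen, A new matrix-free algorithm for the large-scale trust-region subproblem, Technical Report, Rice University, 1995.

[7] D. C. Sorensen, Newton's method with a model trust region modification, *SIAM J. Numer. Anal.* 19 (1982), 409–426.

[8] D. C. Sorensen, Minimization of a large-scale quadratic function subject to a spherical constraint, *SIAM J. Optim.* 7 (1997), 141–161.

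[9] Y. Tan, C. Ye, Q. Zhang and S. Zhao, On convergence of the secant method, arXiv:2510.13228, 2025.
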